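# THE EXACT CONSTANT IN WOLFOWITZ'S GLIVENKO–CANTELLI THEOREM IN HIGH DIMENSION, UNDER A LINDEBERG-TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

Consider independent random vectors $X_j=(X_j^1,\dots,X_j^k)$, $j=1,2,\dots$, with a common law $\mu$. Unless the contrary is stated, the coordinates are independent and have distribution functions $F_1,\dots,F_k$. For $q\in\mathbb R^k$ write $F(x\mid q)=P\{\langle q,X_1\rangle<x\}$, and write $F_n^*(x\mid q)$ for the fraction of the indices $j\le n$ with $\langle q,X_j\rangle<x$. Put

$$D_{n,k}=\sup_q\,\sup_x\,|F_n^*(x\mid q)-F(x\mid q)|.\tag{1}$$

Wolfowitz [1] proved that $D_{n,k}\to0$ almost surely when $k$ is fixed. Independence of the coordinates later turned out to be unnecessary for this (see [2]). The theory of Vapnik and Chervonenkis [3], combined with Dudley's entropy bound (see [4]), gives for every $\mu$

$$E D_{n,k}\le C\sqrt{k/n}.\tag{2}$$

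Here and below $C$ is an absolute constant whose value may change from place to place.

Refinements of (2), from Talagrand's tail bounds [5] to the recent results on half-spaces in [6], contain unspecified constants. They do not give the asymptotic value of $D_{n,k}$ when $k$ grows. For normal data with $k$ proportional to $n$, Bickel, Kur and Nadler [7] and Montanari and Zhou [8] studied how far a projection of the sample can depart from normality. In [8] the exact answer is found for the quadratic Wasserstein distance. For the distance (1) we know of no proof of an asymptotic formula, even for normal data. The nearest calculations are the non-rigorous replica analyses of the perceptron with errors in [9] and [10].

We obtain such a formula when $k\to\infty$ and $k/n\to0$. Its constant is explicit, and is the same for all marginals, continuous or discrete, that satisfy the following condition of Lindeberg's type.

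Call $F_1,\dots,F_k$ *$\eta$-regular* if there are numbers $a_i$ and $b_i>0$ for which the variables $Y_i=(X_1^i-a_i)/b_i$ satisfy

$$\sum_{i=1}^kP\{|Y_i|>\eta\}+\sum_{i=1}^k\Big|\operatorname{Var}\big(Y_i1_{\{|Y_i|\le\eta\}}\big)-\frac1k\Big|\le\eta.\tag{3}$$

Call an infinite sequence $F_1,F_2,\dots$ *regular* if, for each $\eta>0$, its first $k$ terms are $\eta$-regular for all large $k$. An example is a constant sequence with finite positive variance. Set

$$\kappa=\frac1{\sqrt{2\pi}}\left(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\right)=1.0906\ldots.\tag{4}$$

**THEOREM.** (i) *For every $\epsilon>0$ there is $\eta_0>0$, depending only on $\epsilon$, with the following property. If the coordinates are independent, $F_1,\dots,F_k$ are $\eta$-regular for some $\eta\le\eta_0$, and $k\le\eta_0n$, then*

$$\big|\sqrt{n/k}\;ED_{n,k}-\kappa\big|\le\epsilon,\tag{5}$$

*and, for every $s>0$,*

$$P\big\{\,|\sqrt{n/k}\;D_{n,k}-\kappa|>\epsilon+s\big\}\le2e^{-2ks^2}.\tag{6}$$

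(ii) *Let the variables $X_j^i$, $i,j\ge1$, be independent, let $X_j^i$ have distribution function $F_i$, and let $F_1,F_2,\dots$ be regular. If $k_n/n\to0$ and $k_n/\log\log n\to\infty$, then*

$$P\Big\{\lim_{n\to\infty}\sqrt{n/k_n}\;D_{n,k_n}=\kappa\Big\}=1.\tag{7}$$

Condition (3) is easy to check. If the variances are finite and positive, normalize $Y_i$ to have mean $0$ and variance $1/k$. The left side of (3) is then at most $(2+\eta^{-2})\sum_i EY_i^21_{\{|Y_i|>\eta\}}$. So Lindeberg's condition for the standardized coordinates implies regularity.

Second moments are not required. Suppose all $F_i$ equal one law of infinite variance in the domain of attraction of the normal law. If $X$ has this law, then $E|X|<\infty$, the function $A(x)=EX^21_{\{|X|\le x\}}$ varies slowly, and $x^2P\{|X|>x\}=o(A(x))$. Regularity follows on taking $a_i=0$ and a common $b_i=b$ with $kA(b)/b^2\to1$.

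Finally, a regular sequence remains regular when finitely many arbitrary distributions are added to it: take their $b_i$ very large. Since $D_{n,k}$ is nondecreasing in $k$, we may append normal coordinates to any given ones. Thus (7) contains the theorem of [1], with no restriction on the marginals there.

The proof uses four lemmas and some standard facts, which we state first. Let $\mathcal H$ be the family of sets $\{y:\langle q,y\rangle<x\}$, including $\emptyset$ and $\mathbb R^k$. Each is a pointwise limit of members with $x$ rational and every $q_i$ rational and nonzero: lower $x$ by about $1/l$, move $q$ by $o(1/l)$, and let $l\to\infty$. In particular $D_{n,k}$ is measurable. The complement of a member is a decreasing limit of members. Hence, if $\mu_n$ is the empirical measure,

$$\sqrt n\,D_{n,k}=\sup_{H\in\mathcal H}\nu_n(H),\qquad \nu_n=\sqrt n\,(\mu_n-\mu).$$

All Gaussian processes below are centered. For such a process $Z$ put $d_Z(s,t)^2=E(Z_s-Z_t)^2$. By $E\sup Z$ we mean the supremum of the expected maxima over finite sets of indices. Let $W$ be the Gaussian process on $\mathcal H$ with covariance $\mu(H\cap H')$, so that $d_W(H,H')^2=\mu(H\triangle H')$. Put

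$$w(\mu)=E\sup W,\qquad \omega(\epsilon)=\epsilon\sqrt{\log(2/\epsilon)}\quad(0<\epsilon\le1).$$

The Vapnik–Chervonenkis dimension of $\mathcal H$ is $k+1$. By Haussler's bound [11], the process $W$ therefore has the following property for every law $\mu$ on $\mathbb R^k$:

$$\text{for }0<\epsilon\le1,\text{ at most }(2/\epsilon)^{Ck}\text{ indices can have all mutual distances}>\epsilon.\tag{8}$$

For any Gaussian process $Z$ with property (8), Dudley's inequality ([4], Corollary 2.2.8) gives

$$E\sup_{d_Z(s,t)\le\epsilon}|Z_s-Z_t|\le C\omega(\epsilon)\sqrt k.\tag{9}$$

If the variances of a Gaussian process are at most $1$, Gaussian concentration (see [12]) gives

$$E\sup_{I_1\cup\dots\cup I_M}Z\le\max_l E\sup_{I_l}Z+\sqrt{2\log M}.\tag{10}$$

Lastly, if $Z$ has property (8) and $Z'$ is a Gaussian process on the same index set, then

$$d_Z^2\le d_{Z'}^2+\epsilon^2\quad\text{implies}\quad E\sup Z\le E\sup Z'+C\omega(\epsilon)\sqrt k.\tag{11}$$

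To see this, pass to an $\epsilon$-net by (8) and (9). Add independent $N(0,\epsilon^2)$ variables to $Z'$ at the points of the net, and apply the Sudakov–Fernique inequality, by which larger increments give a larger expected maximum. The added variables contribute at most $C\omega(\epsilon)\sqrt k$.

**LEMMA 1.** *Let $\mu$ be any law on $\mathbb R^k$, let $n\ge k$, and put $\epsilon=(k/n)^{1/6}$. Then*

$$\big|\sqrt n\,ED_{n,k}-w(\mu)\big|\le1+C\sqrt k\,\epsilon\log(2/\epsilon).\tag{12}$$

PROOF. Since (8) holds for every law, the local maximal inequality for empirical processes ([13], Corollary 5.1) gives, for $0<\rho\le1$,

$$E\sup_{\mu(H\triangle H')\le\rho^2}|\nu_n(H)-\nu_n(H')|\le C\omega(\rho)\sqrt k+\frac{Ck\log(2/\rho)}{\sqrt n}.\tag{13}$$

Choose an $\epsilon$-net $\mathcal N\subset\mathcal H$ with $\log|\mathcal N|\le Ck\log(2/\epsilon)$. By (9) and (13), restricting both $W$ and $\nu_n$ to $\mathcal N$ causes an error allowed by (12).

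Let $G$ be the Gaussian vector on $\mathcal N$ with the covariance of $\nu_n$. Then $W$ has the law of $G(H)+N\mu(H)$, where $N$ is an independent standard normal variable. The expected maxima of $W$ and $G$ thus differ by at most $1$. It remains to compare $\nu_n$ with $G$.

Put $\beta=\sqrt k/\epsilon\le\sqrt n$ and

$$f(z)=\beta^{-1}\log\sum_{H\in\mathcal N}e^{\beta z_H}.$$

Then $0\le f(z)-\max_H z_H\le\beta^{-1}\log|\mathcal N|\le C\sqrt k\,\epsilon\log(2/\epsilon)$.

The vector $\nu_n$ is the sum of the $n$ independent vectors $n^{-1/2}(1_H(X_j)-\mu(H))_{H\in\mathcal N}$. We replace these one at a time by independent copies of $n^{-1/2}G$. At a given step let $z$ be the sum of the other $n-1$ terms, and let $v$ be either the old or the new term. Let $p_H$ be the probability weights proportional to $e^{\beta z_H}$.

The third derivative of $t\mapsto f(z+tv)$ is $\beta^2$ times the third central moment of $v_H$ under the weights proportional to $p_He^{\beta tv_H}$. By Jensen's inequality, $(\sum p_He^{\beta tv_H})^{-1}\le\sum p_He^{-\beta tv_H}$. Therefore

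$$\Big|\frac{d^3}{dt^3}f(z+tv)\Big|\le8\beta^2\sum_{H,H'}p_Hp_{H'}|v_H|^3e^{\beta t(v_H-v_{H'})}.\tag{14}$$

The vector $v$ is independent of $z$. Each $\sqrt n\,v_H$ is either bounded by $1$ or normal with variance at most $1$, and $\beta\le\sqrt n$. By Hölder's inequality, the right side of (14) has expectation at most $C\beta^2n^{-3/2}$ for $0\le t\le1$.

The old and new terms have the same mean and covariance. Taylor's formula, summed over the $n$ steps, now yields

$$|Ef(\nu_n)-Ef(G)|\le C\beta^2/\sqrt n=C\epsilon\sqrt k.$$

This gives (12). ∎

We shall use the following elementary fact several times. Let $N,N'$ be the projections of a rotation-invariant random vector in the plane on two unit vectors at angle $\theta$. Then, for every $x$,

$$P\big(\{N<x\}\triangle\{N'<x\}\big)\le\theta/\pi.\tag{15}$$

Indeed, given the length of the vector, the two events are arcs that differ by a rotation through $\theta$. Equality holds at $x=0$ if the vector has no atom at the origin.

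Write $\theta(u,u')$ for the angle between nonzero vectors. From now on $Z$ is the Gaussian process on the unit sphere of $\mathbb R^k$ with covariance $\xi(\langle u,u'\rangle)$, where

$$\xi(r)=\frac{\arcsin r}{2\pi}.$$

This is a covariance because $\xi$ has nonnegative Taylor coefficients with finite sum. We have $d_Z(u,u')^2=\theta(u,u')/\pi$. By the case of equality in (15), this is $d_W^2$ for the standard normal law and half-spaces through the origin. So $Z$ has property (8). Put $g_k=E\sup Z$.

**LEMMA 2.** *$g_k/\sqrt k\to\kappa$ as $k\to\infty$.*

PROOF. We use the zero-temperature Crisanti–Sommers formula for spherical spin glasses. Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. Let $Z^\zeta$ be the Gaussian process on the unit sphere with covariance $\zeta(\langle u,u'\rangle)$. The formula states that

$$\lim_{k\to\infty}\frac{E\sup Z^\zeta}{\sqrt k}=\inf_\phi J_\zeta(\phi),\qquad J_\zeta(\phi)=\frac12\left[\zeta'(0)\phi(0)+\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)dr\right],\tag{16}$$

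where $\phi$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$.

Formula (16) is due to Jagannath and Tobasco [14] and to Chen and Sen [15]. It rests on the formula at positive temperature, proved by Talagrand [16] and, with odd powers allowed, by Chen [17]. The linear term is usually written as a deterministic field of strength $\sqrt{\zeta'(0)}$. The two forms are equivalent by rotation invariance and the law of large numbers for the length of a normal vector.

Let $\xi_M$ be the Taylor polynomial of $\xi$ of degree $M\ge3$. Write $Z$ as the sum of $Z^{\xi_M}$ and an independent remainder. The remainder has smaller increments than $Z$, so it has property (8). Its diameter is at most $\rho_M=2(\xi(1)-\xi_M(1))^{1/2}$, which tends to $0$. By (9),

$$0\le g_k-E\sup Z^{\xi_M}\le C\omega(\rho_M)\sqrt k.$$

It therefore suffices to show that $\inf J_{\xi_M}\to\kappa$ as $M\to\infty$.

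Put $b=1/\sqrt2$. We have

$$\xi'(r)=\frac1{2\pi\sqrt{1-r^2}}\ge\frac r\pi,\qquad \xi''(r)=\frac r{2\pi(1-r^2)^{3/2}},\qquad \xi'(b)=\frac b\pi,\qquad \xi''(b)=\frac1\pi.$$

The substitutions $r=\cos\theta$ and $y=\sqrt{\tan\theta}$ give

$$\frac b{\sqrt\pi}+\int_b^1\sqrt{\xi''}\,dr=\frac1{\sqrt{2\pi}}\Big(1+\int_0^{\pi/4}\sqrt{\cot\theta}\,d\theta\Big)=\frac1{\sqrt{2\pi}}\Big(1+\int_0^1\frac{2\,dy}{1+y^4}\Big)=\kappa.\tag{17}$$

For the lower bound, let $c_M=\inf_{0<r\le b}\xi_M'(r)/r$. Since $\xi_M'/\xi'\to1$ uniformly on $[0,b]$, we have $c_M\to1/\pi$. For an admissible $\phi$, integration by parts and $\phi'\le0$ give

$$\xi_M'(0)\phi(0)+\int_0^b\xi_M''\phi=\xi_M'(b)\phi(b)-\int_0^b\xi_M'\phi'\ge c_M\Big(b\phi(b)-\int_0^br\phi'\Big)=c_M\int_0^b\phi.$$

The inequality of arithmetic and geometric means now shows that

$$J_{\xi_M}(\phi)\ge b\sqrt{c_M}+\int_b^1\sqrt{\xi_M''}\,dr.$$

The right side tends to $\kappa$ by monotone convergence and (17).

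For the upper bound, let $\phi_0=\sqrt\pi$ on $[0,b]$, and on $[b,1]$ let

$$\phi_0(r)=\xi''(r)^{-1/2}=\sqrt{2\pi}\;r^{-1/2}(1-r^2)^{3/4}.$$

This function is continuous and nonincreasing. On $(b,1)$,

$$\frac{\phi_0''(r)}{\phi_0(r)}=\frac{3(1-2r^2)}{4r^2(1-r^2)^2}\le0,$$

so $\phi_0$ is concave on $[0,1]$. Thus $\phi_0+a$ is admissible for every $a>0$. Let $a\downarrow0$ and use $\xi_M''\le\xi''$. We obtain

$$\inf J_{\xi_M}\le J_\xi(\phi_0)=\frac12\Big(\sqrt\pi\,\xi'(b)+\frac b{\sqrt\pi}\Big)+\int_b^1\sqrt{\xi''}\,dr=\kappa.\qquad∎$$

The next two lemmas concern a sequence of product laws $\mu$ whose marginals are $\eta$-regular, with $\eta\to0$. All limits are taken along this sequence. Each variance in (3) is at most $\eta^2$, so $k\eta^2\ge1-\eta$, and hence $k\to\infty$.

We first simplify these laws. Invertible affine maps leave $w(\mu)$ unchanged. Replacing every $Y_i$ by $Y_i1_{\{|Y_i|\le\eta\}}$ changes the probability of any set by at most $\eta$. By (11), used in both directions, it changes $w(\mu)$ by $o(\sqrt k)$. After centering, we may therefore assume in both proofs that $\mu$ is the law of a vector $Y$ with independent coordinates satisfying

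$$EY_i=0,\qquad|Y_i|\le2\eta,\qquad\sum_i|EY_i^2-1/k|\le\eta.\tag{18}$$

Suppose that nonzero vectors $v,v'\in\mathbb R^k$ have uniformly bounded entries, that $|v|/\sqrt k$ and $|v'|/\sqrt k$ both tend to $\sigma\ge0$, and that $\theta(v,v')\to\theta$. By (18) and Lindeberg's theorem,

$$(\langle v,Y\rangle,\langle v',Y\rangle)\to(\sigma N,\sigma N')\quad\text{in law},\tag{19}$$

where $N,N'$ are jointly normal with mean $0$, variance $1$ and correlation $\cos\theta$.

**LEMMA 3.** *For such a sequence of laws, $\liminf w(\mu)/\sqrt k\ge\kappa$.*

PROOF. Fix a small $t>0$. Let $B$ be the set of unit vectors all of whose entries are at most $2/(t\sqrt k)$ in absolute value. We show first that $B$ accounts for nearly all of $g_k$.

If $u$ is uniform on the sphere, then $Eu_i^4\le3/k^2$, and so

$$E\sum_iu_i^21_{\{|u_i|>1/(t\sqrt k)\}}\le3t^2.$$

With probability at least $1/2$ this sum is at most $6t^2$. In that case, deleting the large entries and renormalizing gives a point of $B$ at angle at most $Ct$ from $u$. Thus the set $B^+$ of points within angle $Ct$ of $B$ has at least half the measure of the sphere.

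By (8), the sphere has a $t$-net in angle with at most $\exp(Ck\log(1/t))$ points. A given point is missed by $M$ independent random rotations of $B^+$ with probability at most $2^{-M}$. Hence some $M\le Ck\log(1/t)$ rotations of $B^+$ cover the net. Every unit vector is then within angle $Ct$ of one of $M$ rotated copies of $B$. The law of $Z$ is rotation invariant, so (9) and (10) give

$$g_k\le E\sup_BZ+\sqrt{2\log M}+C\sqrt{kt\log(1/t)}.\tag{20}$$

For $u\in B$ let $H_u=\{y:\langle u,y\rangle<0\}$. We claim that

$$\sup_{u,u'\in B}\big|\mu(H_u\triangle H_{u'})-\theta(u,u')/\pi\big|\to0.$$

Otherwise choose offending pairs along a subsequence on which their angle converges. Apply (19) to $v=\sqrt k\,u$ and $v'=\sqrt k\,u'$, with $\sigma=1$. Since $N$ and $N'$ have no atom at $0$, the case of equality in (15) gives a contradiction.

By (11), the claim implies $E\sup_BZ\le w(\mu)+o(\sqrt k)$. Insert this in (20), apply Lemma 2, and let $t\to0$. ∎

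**LEMMA 4.** *For such a sequence of laws, $\limsup w(\mu)/\sqrt k\le\kappa$.*

PROOF. Here we must also treat directions $q$ for which $\langle q,Y\rangle$ is far from normal. Fix a small $t>0$ and put $m=\lceil t^2k\rceil$. We may assume that $m<k$ and $\eta\le t^2/2$.

Half-spaces with every $q_i\ne0$ are dense for $d_W$, so we consider only these. Given one, let $S$ be the set of indices of the $m$ largest $|q_i|$, with ties broken arbitrarily. Rescale so that $|q_i|\ge1$ on $S$ and $|q_i|\le1$ off $S$. The half-space is then the event

$$\{T+V<0\},\qquad T=\sum_{i\in S}q_iY_i-x,\qquad V=\langle v,Y\rangle,$$

where $v$ agrees with $q$ off $S$ and vanishes on $S$. We call $T$ the head and $V$ the tail. They are independent. Also $0<|v|\le\sqrt k$ and $EV^2\le2$.

Esseen's inequality [18] states that, for independent variables $U_i$ with independent copies $U_i'$ and any $h>0$,

$$\sup_yP\Big\{\Big|\sum_i U_i-y\Big|\le h\Big\}\le C\Big(\sum_i E\min\Big\{1,\frac{(U_i-U_i')^2}{4h^2}\Big\}\Big)^{-1/2}.$$

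Take $U_i=q_iY_i$, $i\in S$, and $h\ge2\eta$. Since $|q_i|\ge1$, it follows from (18) that the sum on the right is at least $\sum_{i\in S}EY_i^2/(2h^2)\ge t^2/(4h^2)$. So every head satisfies

$$\sup_yP\{|T-y|\le h\}\le Ch/t\qquad(h\ge2\eta).\tag{21}$$

Next we divide the half-spaces into cells. Put $L=1+1/t$ and $\bar T=\max(-L,\min(T,L))$. Let $U$ be uniform on $[-L,L]$ and independent of $Y$. For two heads with the same $S$,

$$P\big(\{T<U\}\triangle\{T'<U\}\big)=\frac{E|\bar T-\bar T'|}{2L}.$$

The events on the left are half-spaces for the $(m+1)$-dimensional vector $((Y_i)_{i\in S},U)$. By (8) in that dimension, the heads belonging to $S$ fall into at most $\exp(Cm\log(1/t))$ classes, within each of which

$$E|\bar T-\bar T'|\le t^3.\tag{22}$$

A cell is specified by $S$, the class of the head, and the integer part of $|v|$. Since $\binom km\le(ek/m)^m$, the number $M$ of cells satisfies

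$$\log M\le Cm\log(1/t)+\log(k+1).\tag{23}$$

Let $\{T+V<0\}$ and $\{T'+V'<0\}$ lie in one cell. We estimate the effects of changing the head and changing the tail separately.

Suppose that exactly one of $T+V'$ and $T'+V'$ is negative, that $|V'|<1/t$, and that $|\bar T-\bar T'|\le t^2$. Then $-V'$ lies between $\bar T$ and $\bar T'$, so $|\bar T+V'|\le t^2$. This forces $|\bar T|<L$, and hence $\bar T=T$. Chebyshev's inequality, (22) and (21) therefore give

$$\begin{aligned}P\big(\{T+V'<0\}\triangle\{T'+V'<0\}\big)&\le P\{|V'|\ge1/t\}+P\{|\bar T-\bar T'|>t^2\}+P\{|T+V'|\le t^2\}\\&\le2t^2+t+Ct.\end{aligned}\tag{24}$$

For the tail we claim that, uniformly over all cells and all pairs in a cell,

$$P\big(\{T+V<0\}\triangle\{T+V'<0\}\big)\le\theta(v,v')/\pi+o(1).\tag{25}$$

If this fails, choose offending pairs along a subsequence on which $|v|/\sqrt k\to\sigma$ and $\theta(v,v')\to\theta$. The lengths $|v|$ and $|v'|$ differ by at most $1$, so (19) applies. By Skorokhod's representation we may suppose that $(V,V')\to(\sigma N,\sigma N')$ almost surely, with the heads independent of all these variables. For each fixed $h>0$, (21) gives

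$$P\big(\{T+V<0\}\triangle\{T+\sigma N<0\}\big)\le P\{|V-\sigma N|>h\}+Ch/t$$

as soon as $2\eta\le h$. As $h$ is arbitrary, the left side tends to $0$. The same holds for $V'$ and $N'$. On the other hand, conditioning on $T$ and using (15),

$$P\big(\{T+\sigma N<0\}\triangle\{T+\sigma N'<0\}\big)\le\theta/\pi;$$

when $\sigma=0$ the left side is zero. This contradicts the choice of the pairs and proves (25).

By (24) and (25), for all sufficiently late terms of the sequence, any two members of a cell satisfy

$$d_W(H,H')^2\le d_Z\big(v/|v|,\,v'/|v'|\big)^2+Ct.$$

Apply (11) on each cell, comparing $W(H)$ with $Z_{v/|v|}$. Then combine the cells by (10). The result is

$$w(\mu)\le g_k+C\sqrt{kt\log(1/t)}+\sqrt{2\log M}.$$

By (23) and Lemma 2, $\limsup w(\mu)/\sqrt k\le\kappa+C\sqrt{t\log(1/t)}$. Let $t\to0$. ∎

**PROOF OF THE THEOREM.** If (5) were false for some $\epsilon$, it would fail along a sequence with $\eta\to0$ and $k/n\to0$. Along that sequence $k\to\infty$, and Lemmas 3 and 4 give $w(\mu)/\sqrt k\to\kappa$. Lemma 1 then gives $\sqrt{n/k}\,ED_{n,k}\to\kappa$, a contradiction.

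Changing one observation changes $D_{n,k}$ by at most $1/n$. The bounded differences inequality (see [12]) gives $P\{|D_{n,k}-ED_{n,k}|>y\}\le2e^{-2ny^2}$, and (6) follows.

For (ii), fix $0<s<1$ and take the $\eta_0$ belonging to $\epsilon=s$. Put $n_l=\lfloor(1+s)^l\rfloor$ and $\Delta_l=n_{l+1}-n_l$. For large $l$ we have $1\le\Delta_l\le2sn_l$. Consider the integers $k$ with

$$s^{-2}\log l\le k\le\eta_0n_l.\tag{26}$$

When $l$ is large, $F_1,\dots,F_k$ are $\eta_0$-regular for all these $k$. By (6),

$$P\big\{|n_lD_{n_l,k}-\kappa\sqrt{n_lk}\,|>2s\sqrt{n_lk}\big\}\le2e^{-2ks^2}.\tag{27}$$

For $n_l\le n\le n_{l+1}$ we have $|nD_{n,k}-n_lD_{n_l,k}|\le R_n$, where

$$R_n=\sup_{H\in\mathcal H}\Big|\sum_{n_l<j\le n}\big(1_H(X_j)-\mu(H)\big)\Big|$$

is formed from the first $k$ coordinates. The sequence $R_n$ is a submartingale. Its last term $R$ satisfies $ER\le C\sqrt{k\Delta_l}$ by (2), and $Ee^{\lambda(R-ER)}\le e^{\lambda^2\Delta_l/8}$ by bounded differences. Doob's inequality for $e^{\lambda R_n}$, with $\lambda=4\sqrt{k/\Delta_l}$, gives

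$$P\Big\{\max_{n_l\le n\le n_{l+1}}R_n>(C+1)\sqrt{k\Delta_l}\Big\}\le e^{-2k}.\tag{28}$$

For fixed $s$, the sum of the bounds (27) and (28) over the range (26) is $O(l^{-2})$. By the Borel–Cantelli lemma, almost surely none of these events occurs once $l$ is large.

For $n_l\le n\le n_{l+1}$ we have $\log\log n\sim\log l$. So the hypotheses place $k_n$ in the range (26) for all large $n$. Since $1\le n/n_l\le1+2s$, we conclude that almost surely

$$\limsup_{n\to\infty}\big|\sqrt{n/k_n}\,D_{n,k_n}-\kappa\big|\le C\sqrt s.$$

Letting $s\to0$ through a sequence proves (7). ∎

The argument has three parts, whose debts to earlier work are as follows.

A) Once $n/k$ is large, the empirical process may be replaced by a Gaussian one (Lemma 1). Lindeberg's replacement method applied to a smoothed maximum is taken from Chatterjee [19]. Dembo, Montanari and Sen [20] made a comparable reduction of cut problems on random graphs to a spin glass.

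B) For normal data and half-spaces through the origin, the Gaussian process is a spherical spin glass (Lemma 2). Formula (16) is the one deep result we quote. Minimizers built from $(\xi'')^{-1/2}$, and values of the form (17), are familiar in that theory [14], [15], [21]. For the arcsine, $(\xi'')^{-1/2}$ becomes concave exactly where $\xi'(r)/r$ is least, and this makes $\kappa$ explicit.

C) The directions in which the central limit theorem fails do not raise the constant (Lemma 4). Their largest coefficients can be specified at little cost in entropy. They then act as an independent random threshold, and by (15) no threshold gives larger increments than zero does. The separation of a linear form into a head and a tail is borrowed from the study of threshold functions, as in Servedio [22].

We close with two further cases covered by the lemmas, and with the limits of the theorem.

a) Some dependent coordinates are allowed. Since $D_{n,k}$ is affine invariant, part (i) holds for invertible affine images of the laws considered. Moreover, $\sqrt{n/k}\,ED_{n,k}\to\kappa$ as $k\to\infty$ and $k/n\to0$ for all spherically symmetric laws with no atom at the origin.

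For such a law, the half-spaces through the origin give $w(\mu)\ge g_k$. For the reverse bound, take $|q|=1$ and sort the half-spaces into $k+1$ cells according to the integer part of $k\mu(H)$. By (15), within a cell $\mu(H\triangle H')\le\theta(q,q')/\pi+1/k$. Now (10) and (11) give $w(\mu)\le g_k+o(\sqrt k)$, and Lemmas 1 and 2 apply.

b) Attach independent fair signs $s_j$ to the observations. The fraction of points misclassified by a half-space $H$ is

$$\frac1n\#\{j\le n:s_j=1\}-\frac1n\sum_{j\le n}s_j1_H(X_j).$$

The proof of Lemma 1 applies to the summands $n^{-1/2}s_j1_H(X_j)$, with $G=W$. Hence, for independent $\eta$-regular coordinates, the least fraction of errors has expectation $\frac12-(\kappa+o(1))\sqrt{k/n}$ as $\eta\to0$ and $k/n\to0$. This is the quantity studied by the replica method in [9] and [10].

c) None of the three restrictions, on $k/n$, on $k/\log\log n$ and on the marginals, can simply be omitted. If $k\ge n$, then $\sqrt{n/k}\,D_{n,k}\le1<\kappa$. If $k_n\sim c\log\log n$, the law of the iterated logarithm for one half-space of probability $p\in(0,1)$ makes the upper limit in (7) at least $\sqrt{2p(1-p)/c}$, which exceeds $\kappa$ for small $c$.

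As for the marginals, Bernoulli coordinates with parameter $p$ satisfy (3) once $kp(1-p)\ge\eta^{-2}$. If instead $p=c/k$, every half-space is within $d_W$-distance $\sqrt c$ of $\emptyset$ or of $\mathbb R^k$. By (13), the upper limit of $\sqrt{n/k}\,ED_{n,k}$ as $k/n\to0$ is then at most $C\omega(\sqrt c)$, which is less than $\kappa$ for small $c$. We have not determined the constant for a fixed marginal law outside the domain of attraction of the normal law, nor the limit of $D_{n,k}$ when $k/n$ tends to a positive number.
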